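# Red Chains Without a Grid. A Short Proof that Regular Path Queries Determinacy is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set $\mathcal Q$ of queries determines a query $Q_0$ if any two databases that agree on all the queries in $\mathcal Q$ also agree on $Q_0$. Głuch, Marcinkowski and Ostropolski-Nalewaja [GMO18] proved that determinacy is undecidable for Regular Path Queries, and in fact co-r.e.-hard, both over finite and over arbitrary databases.

We give a short proof of this theorem, by a direct reduction from universality of context-free grammars. It uses one view for each letter, one for each production, and one more. It needs no game, no chase and no grid.

## 1. Introduction

**Query determinacy problem (QDP).** A user who sees a database only through some views may want to know whether these views always settle the answer to one further query.

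> An instance of QDP consists of a finite set $\mathcal Q$ of queries, called *views*, and a query $Q_0$. It is positive if $\mathcal Q$ *determines* $Q_0$: whenever structures $\mathbb D_1,\mathbb D_2$ satisfy $Q(\mathbb D_1)=Q(\mathbb D_2)$ for all $Q\in\mathcal Q$, they satisfy $Q_0(\mathbb D_1)=Q_0(\mathbb D_2)$.

This is the *unrestricted* version. In the *finite* version only finite structures count, and we say that $\mathcal Q$ *finitely determines* $Q_0$. For conjunctive queries both versions are undecidable [GM15, GM16].

**QDP for Regular Path Queries.** A Regular Path Query (RPQ) selects, in an edge-labeled graph, the ends of the paths whose labels belong to a given regular language. Decidability of QDP for such queries was raised in [CGLV02]. The problem is decidable when every language is a single word [A11].

Francis, Segoufin and Sirangelo [FSS15] gave short undecidability proofs for two stronger kinds of views, context-free path queries and conjunctive RPQs, and left the case of RPQs open. It was settled in [GMO18]. That proof characterizes determinacy by a nondeterministic chase, called the game of Escape, and shows, layer by layer, that a winning player has to build a tiled square grid. In [GMO19] a more elaborate construction of the same kind gives undecidability for finite languages.

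**Our contribution.** We give a new proof of the main result of [GMO18].

**Theorem 1.1.** *QDP for Regular Path Queries is undecidable. More precisely, from a Turing machine one can compute an instance $\langle\mathcal Q,Q_0\rangle$ such that:*

- *if the machine accepts the empty input, then $\mathcal Q$ does not finitely determine $Q_0$;*
- *otherwise $\mathcal Q$ determines $Q_0$ over all structures.*

*Hence both the finite and the unrestricted version are co-r.e.-hard.*

The proof combines three earlier ideas:

- Grammar universality is the source problem in [FSS15, Proposition 3.1], where the whole grammar is a single context-free view.
- Two copies of the alphabet, tied together by views of the forms $c+c'$ and $u+v'$, are used in [FSS15, Proposition 3.2], as is the comparison of a structure with its primed copy. There, conjunctive views deal with databases that use both copies.
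- Forbidding a pattern by putting it both among the views and into $Q_0$ comes from [GMO18], where it also serves to keep "warm" and "cold" letters apart.

What we add is the observation that the third idea can replace the conjunctive views in the second. It separates the two copies only along paths between two fixed vertices, but this is enough to rewrite such a path, one production at a time. So we can follow a single path inside an arbitrary counterexample and ignore the rest of that counterexample. (For the connection between string rewriting and RPQs under explicit path constraints, see [GT03].)

**Organization of the paper.** Sections 2 and 3 fix the notation. Section 4 presents the reduction and Sections 5–7 prove it correct. Section 8, which Theorem 1.1 does not depend on, adapts the argument to simple paths semantics and to the result of [GMO19].

## 2. Preliminaries

**Structures.** A structure over a finite alphabet $\Sigma$ is a directed graph, possibly infinite, with edges labeled by letters of $\Sigma$. We write $c(x,y)$ for an edge from $x$ to $y$ with label $c$. Two vertices may be joined by edges with several different labels. Paths may repeat vertices, and the label of a path is the word formed by the labels of its edges.

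**Regular path queries.** For a regular language $Q$ over $\Sigma$, the set $Q(\mathbb D)$ consists of the pairs $\langle x,y\rangle$ such that some path from $x$ to $y$ in $\mathbb D$ has its label in $Q$. We write $+$ for union and identify a word with its singleton language.

## 3. Red-Green Structures and Twin Paths

An instance $\langle\mathcal Q,Q_0\rangle$ is negative exactly when it has a *counterexample*: structures $\mathbb G,\mathbb R$ and vertices $a,b$ such that

$$Q(\mathbb G)=Q(\mathbb R)\ \text{ for all }Q\in\mathcal Q,\qquad \langle a,b\rangle\in Q_0(\mathbb G)\setminus Q_0(\mathbb R).$$

Following [GM15], we call edges and paths of $\mathbb G$ *green*, and those of $\mathbb R$ *red*.

Our alphabet will have the form $\Sigma=\Gamma\cup\Gamma'$, where $\Gamma'=\{c':c\in\Gamma\}$ is a disjoint copy of $\Gamma$. Letters of $\Gamma$ are *cold* and letters of $\Gamma'$ are *warm*. For $w\in\Gamma^*$, its letter-by-letter warm copy is denoted $w'$. A word is *mixed* if it contains both a cold and a warm letter. Mixed words form the regular language

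$$Q_{mix}=\Sigma^*(\Gamma\Gamma'+\Gamma'\Gamma)\Sigma^*.$$

**Definition 3.1.** Let $c\in\Gamma$. There is a *twin edge* labeled $c$ from $x$ to $y$ if $c(x,y)$ is a green edge and $c'(x,y)$ is a red edge. A *twin path* is a path made of twin edges.

Thus a twin path labeled $w$ is a green path labeled $w$ together with a red path labeled $w'$ through the same vertices.

## 4. The Reduction

**Definition 4.1.** By a *grammar* we mean a context-free grammar in Chomsky normal form, with terminals $T$, nonterminals $N$ and start symbol $S\in N$. Its productions are $X\to\gamma$, where $X\in N$ and $\gamma\in T\cup NN$. A grammar is *universal* if it generates every word of $T^+$.

The only outside result needed for Theorem 1.1 is a textbook one.

**Fact 4.2** ([H67]; see [HU79, Section 8.6]). *From a Turing machine one can compute a grammar which is universal if and only if the machine does not accept the empty input.*

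(The grammar generates the nonempty words that do not encode an accepting run on the empty input.)

Given a grammar, let $\Gamma=T\cup N\cup\{\alpha,\omega\}$, where $\alpha$ and $\omega$ are new letters, and let $\Sigma=\Gamma\cup\Gamma'$. The set $\mathcal Q$ consists of the following views:

1. $c+c'$, for each $c\in\Gamma$;
2. $\gamma+X+X'$, for each production $X\to\gamma$;
3. $Q_{bad}:=Q_{mix}+\alpha S\omega$.

The query is

$$Q_0:=\alpha T^+\omega+Q_{bad}.$$

## 5. The structure of the proof of correctness

Theorem 1.1 follows from Fact 4.2 and the next lemma.

**Lemma 5.1.** *For every grammar and its instance $\langle\mathcal Q,Q_0\rangle$, these conditions are equivalent:*

(i) *the grammar is universal;*

(ii) *$\mathcal Q$ determines $Q_0$;*

(iii) *$\mathcal Q$ finitely determines $Q_0$.*

The implication (ii)$\Rightarrow$(iii) is trivial. For (i)$\Rightarrow$(ii) we show, in Section 6, that any counterexample contains a twin path labeled $\alpha w\omega$, and that parsing $w$ turns it into the forbidden path $\alpha S\omega$. For (iii)$\Rightarrow$(i) we show, in Section 7, that the parsing table of a word which is not generated gives a finite counterexample.

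## 6. Parsing along a twin path

Let $\mathbb G,\mathbb R,a,b$ be any counterexample, finite or infinite.

**Lemma 6.1 (Principle I).** *No green path and no red path from $a$ to $b$ has its label in $Q_{bad}$.*

*Proof.* We have $\langle a,b\rangle\notin Q_0(\mathbb R)$ and $Q_{bad}\subseteq Q_0$, so $\langle a,b\rangle\notin Q_{bad}(\mathbb R)$. Since $Q_{bad}$ is a view, also $\langle a,b\rangle\notin Q_{bad}(\mathbb G)$. ∎

**Lemma 6.2 (Principle II).** *For some $w\in T^+$ there is a twin path from $a$ to $b$ labeled $\alpha w\omega$.*

*Proof.* Some green path from $a$ to $b$ has its label in $Q_0$. By Principle I this label is $\alpha w\omega$ with $w\in T^+$. For each edge $c(x,y)$ of the path, the view $c+c'$ gives a red edge $c(x,y)$ or $c'(x,y)$. These edges form a red path from $a$ to $b$. Its label is not in $Q_0$, so it is neither mixed nor equal to $\alpha w\omega$. Hence all its letters are warm. ∎

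**Lemma 6.3.** *Let $X\to\gamma$ be a production and let $p,q\in\Gamma^*$. If there is a twin path from $a$ to $b$ labeled $\alpha p\,\gamma\,q\omega$, then there is one labeled $\alpha p\,X\,q\omega$.*

*Proof.* Let the displayed segment $\gamma$ lead from $x$ to $y$.

The view $\gamma+X+X'$ returns $\langle x,y\rangle$ in $\mathbb G$, and therefore in $\mathbb R$. So there is a red path from $x$ to $y$ with a label $\delta\in\{\gamma,X,X'\}$. It extends to a red path from $a$ to $b$ labeled $\alpha'p'\,\delta\,q'\omega'$. By Principle I this word is not mixed, so $\delta=X'$.

Now the view $X+X'$ returns $\langle x,y\rangle$ in $\mathbb R$, and therefore in $\mathbb G$. So there is a green edge from $x$ to $y$ with a label $d\in\{X,X'\}$. It extends to a green path from $a$ to $b$ labeled $\alpha p\,d\,q\omega$. By Principle I this word is not mixed, so $d=X$.

We have found a twin edge labeled $X$ from $x$ to $y$. Put it in place of the segment $\gamma$. ∎

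*Proof of Lemma 5.1, (i)$\Rightarrow$(ii).* Suppose that the grammar is universal and that a counterexample exists. The word $w$ from Principle II has a derivation from $S$. Apply Lemma 6.3 to the steps of this derivation, from the last to the first. We get a twin path, and so a green path, from $a$ to $b$ labeled $\alpha S\omega$. This contradicts Principle I. ∎

## 7. The parsing table

*Proof of Lemma 5.1, (iii)$\Rightarrow$(i).* Suppose that the grammar does not generate $w=t_1\dots t_n\in T^+$. Let $\mathbb G$ have the vertices $a,0,1,\dots,n,b$ and the following edges:

- $\alpha(a,0)$, $\omega(n,b)$, and $t_i(i-1,i)$ for $1\le i\le n$;
- $X(i,j)$, whenever $0\le i<j\le n$ and the nonterminal $X$ derives $t_{i+1}\dots t_j$.

Let $\mathbb R$ be the same graph with every label $c$ changed to $c'$. All green edges are cold and all red edges are warm. We check the three kinds of views.

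1. The view $c+c'$ returns $c(\mathbb G)$ in both structures.
2. The view $\gamma+X+X'$ returns $\gamma(\mathbb G)\cup X(\mathbb G)$ in $\mathbb G$, and $X(\mathbb G)$ in $\mathbb R$. If $\langle i,j\rangle\in\gamma(\mathbb G)$, then $\gamma$ derives $t_{i+1}\dots t_j$, and hence so does $X$. Thus $\gamma(\mathbb G)\subseteq X(\mathbb G)$ and the two answers coincide.
3. The view $Q_{bad}$ is empty in both structures. Neither has a path with a mixed label, and a path labeled $\alpha S\omega$ would need the edge $S(0,n)$, which is absent by the choice of $w$.

Finally, the path labeled $\alpha w\omega$ shows that $\langle a,b\rangle\in Q_0(\mathbb G)$. But $Q_0(\mathbb R)=\emptyset$, because every word of $Q_0$ contains a cold letter. So $\mathbb G,\mathbb R,a,b$ is a finite counterexample. ∎

This completes the proof of Lemma 5.1 and of Theorem 1.1.

## 8. Two variations

### 8.1. Simple paths

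A remark in [GMO18] concerns *simple paths semantics*, in which queries see only paths without repeated vertices.

**Observation 8.1.** *Theorem 1.1 also holds under simple paths semantics, with the same reduction.*

*Proof.* The structures of Section 7 are acyclic, so nothing changes there. In Section 6 read "simple path" for "path". All the paths built there run through a subsequence of the vertices of a simple path, and so are simple, except in the case $\delta=\gamma=YZ$ of Lemma 6.3.

In that case we have red edges $Y(x,z)$ and $Z(z,y)$. The extended red path is simple unless $z$ lies on the prefix from $a$ to $x$ or on the suffix from $y$ to $b$. If $z$ lies on the prefix, follow the prefix to $z$, then $Z(z,y)$, then the suffix. This simple red path contains both $Z$ and $\omega'$. If $z$ lies on the suffix, follow the prefix, then $Y(x,z)$, then the suffix from $z$. This simple red path contains both $\alpha'$ and $Y$. So Principle I still excludes $\delta=\gamma$. ∎

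### 8.2. Finite languages

**Theorem 8.2** (first proved in [GMO19]). *Both versions of QDP remain undecidable when $Q_0$ and all the views are finite languages.*

*Proof.* As in [FSS15, Proposition 3.2], we start from the word problem. Its input is a finite set $E$ of equations between words of $A^+$, and words $u,v\in A^+$. It is undecidable whether $E$ implies $u=v$ in all semigroups [P47], and also whether it does so in all finite semigroups [G66].

Let $\Delta=A\cup\{\vdash,\dashv\}$ and $\Gamma=\Delta\cup\{\alpha,\omega\}$, with four new letters. The *rules* are the pairs $\langle\ell,r\rangle$ such that $\ell=r$ or $r=\ell$ is in $E$, and the pairs $\langle\alpha c,\alpha\rangle$ and $\langle c\omega,\omega\rangle$ for $c\in\Delta$. Let $k$ be the greatest length among $u$ and the sides of the equations. Call a word *short* if its length is at most $k+4$. Put

$$Q_{bad}:=\{\text{short mixed words}\}+\alpha{\vdash}v{\dashv}\omega,\qquad Q_0:=\alpha{\vdash}u{\dashv}\omega+Q_{bad}.$$

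The views are $Q_{bad}$, the languages $c+c'$ for $c\in\Gamma$, and $\ell+r+r'$ for each rule $\langle\ell,r\rangle$. We show that a (finite) counterexample exists if and only if the implication fails in some (finite) semigroup.

*From a semigroup to a counterexample.* Let a homomorphism $h:A^+\to M$ satisfy $E$, with $h(u)\ne h(v)$. Adjoin an identity $1$ to $M$. Let $\mathbb G$ have the elements of $M$ and two new vertices $a,b$. Its edges are $\alpha(a,m)$, $\omega(m,b)$ and $c(m,m\,h(c))$, for $m\in M$ and $c\in A$, together with a loop labeled $\vdash$ at $1$ and a loop labeled $\dashv$ at $h(u)$.

Then $\ell(\mathbb G)\subseteq r(\mathbb G)$ for every rule. For $z\in A^+$, a path labeled $\alpha{\vdash}z{\dashv}\omega$ exists exactly when $h(z)=h(u)$. So, by the check made in Section 7, $\mathbb G$ and its warm copy form a counterexample. It is finite if $M$ is.

*From a counterexample to a semigroup.* The proofs of Lemmas 6.1 and 6.2 give Principle I and a twin path from $a$ to $b$ labeled $\alpha{\vdash}u{\dashv}\omega$. Lemma 6.3 becomes:

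> $(*)$ Let $\langle\ell,r\rangle$ be a rule and let a twin path from $a$ to $b$ be labeled $p\ell q$, where $pq$ is nonempty and both $p\ell q$ and $prq$ are short. Then the ends of the segment $\ell$ are joined by a twin path labeled $r$.

Indeed, the view $\ell+r+r'$ gives a red path between these ends. Its label is $r'$, since $p'\ell q'$ and $p'rq'$ are short and mixed. The views $c+c'$ then give a green edge alongside each of its edges. None of these is warm, since together with $p$ and $q$ they would form a short mixed green path from $a$ to $b$.

Let $V$ be the set of vertices $x$ with twin edges $\alpha(a,x)$ and $\omega(x,b)$. If a twin path from $a$ to $b$ has a short label in $\alpha\Delta^*\omega$, then all its inner vertices lie in $V$. To see this, apply $(*)$ repeatedly with the rules $\langle\alpha c,\alpha\rangle$ and, separately, with the rules $\langle c\omega,\omega\rangle$.

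For $z\in A^+$, let $h(z)$ be the set of pairs joined by a twin path labeled $z$ with all its vertices in $V$. Then $h$ is a homomorphism into the semigroup of binary relations on $V$, which is finite if the counterexample is.

Take a rule $\langle\ell,r\rangle$ coming from $E$ and a path witnessing $\langle x,y\rangle\in h(\ell)$. It extends to a twin path from $a$ to $b$ labeled $\alpha\ell\omega$. By $(*)$ there is a twin path labeled $r$ from $x$ to $y$, and its vertices lie in $V$ because $\alpha r\omega$ is short. So $h(\ell)\subseteq h(r)$. Each equation gives rules in both directions, so $h$ satisfies $E$.

The ends of the segment $u$ of the initial twin path form a pair in $h(u)$. By Principle I this pair is not in $h(v)$. Hence $h(u)\ne h(v)$. ∎

## References

[A11] F. N. Afrati, *Determinacy and query rewriting for conjunctive queries and views*; Theoretical Computer Science 412(11):1005–1021, 2011.

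[CGLV02] D. Calvanese, G. De Giacomo, M. Lenzerini, M. Y. Vardi, *Lossless regular views*; PODS 2002, pp. 247–258.

[FSS15] N. Francis, L. Segoufin, C. Sirangelo, *Datalog rewritings of regular path queries using views*; Logical Methods in Computer Science 11(4:14), 2015; arXiv:1511.00938.

[G66] Y. Gurevich, *The word problem for some classes of semigroups* (in Russian); Algebra i Logika 5, pp. 25–35, 1966.

[GM15] T. Gogacz, J. Marcinkowski, *The Hunt for a Red Spider: Conjunctive Query Determinacy Is Undecidable*; LICS 2015, pp. 281–292.

[GM16] T. Gogacz, J. Marcinkowski, *Red Spider Meets a Rainworm: Conjunctive Query Finite Determinacy is Undecidable*; PODS 2016, pp. 121–134.

[GMO18] G. Głuch, J. Marcinkowski, P. Ostropolski-Nalewaja, *Can One Escape Red Chains? Regular Path Queries Determinacy is Undecidable*; LICS 2018; arXiv:1802.01554.

[GMO19] G. Głuch, J. Marcinkowski, P. Ostropolski-Nalewaja, *The First Order Truth behind Undecidability of Regular Path Queries Determinacy*; ICDT 2019; arXiv:1808.07767.

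[GT03] G. Grahne, A. Thomo, *Query containment and rewriting using views for regular path queries under constraints*; PODS 2003.

[H67] J. Hartmanis, *Context-free languages and Turing machine computations*; Proc. Symposia in Applied Mathematics 19, AMS, 1967.

[HU79] J. E. Hopcroft, J. D. Ullman, *Introduction to Automata Theory, Languages, and Computation*; Addison-Wesley, 1979.

[P47] E. L. Post, *Recursive unsolvability of a problem of Thue*; Journal of Symbolic Logic 12(1):1–11, 1947.
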